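\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\dist}{dist}

\title{Computing a Stationary Point of Sparsity Constrained\\
Least Squares Is PLS-Complete for Every Safe Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of satisfying the standard first-order optimality condition for least squares under a cardinality constraint. The condition is $L$-stationarity, which describes the fixed points of iterative hard thresholding. We prove that computing any $L$-stationary point is PLS-complete, even when $L$ exceeds the Lipschitz constant of the gradient by an arbitrary constant factor or by a small power of the dimension. The hardness extends to Bregman stationarity for smooth kernels and to the diagonal scalings obtained by semidefinite programming. Hence, unless every problem in PLS can be solved in polynomial time, no choice of line searches, restarts or Newton steps reaches such a point in polynomial time. In contrast, the weaker condition of basic feasibility can always be met in polynomial time.
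\end{abstract}

\section{Introduction}
Compressed sensing and best subset selection both ask for a vector with few nonzero entries that explains a set of linear measurements. The underlying model is
\begin{equation}\label{eq:model}
\begin{array}{ll}
\underset{x}{\min} & f(x)=\frac12\|Ax-b\|_2^2\\
\text{s.t.} & \|x\|_0\le s .
\end{array}
\end{equation}
Since \eqref{eq:model} is NP-hard \cite{natarajan}, algorithms for general $A$ aim at necessary optimality conditions. The central one is the $L$-stationarity of Beck and Eldar \cite{beck-eldar}, which describes the fixed points of iterative hard thresholding (IHT) with step size $1/L$. The step size is safe, meaning that it guarantees descent, when $L\ge\|A\|_2^2$. Akta\c{s} and P{\i}nar \cite{aktas-pinar} generalized the condition by replacing $L$ with a diagonal matrix or a separable Bregman function. They also showed that bounded runs of weighted IHT converge, and eventually do so at the rate of gradient descent. Results of this kind do not say how long it takes to find a stationary support.

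We show that finding one is as hard as any local search problem. Precisely, computing an $L$-stationary point of \eqref{eq:model} is complete for the class PLS, for every fixed ratio $L/\|A\|_2^2\ge1$. Any stationary point is accepted, whatever its objective value, and any algorithm may be used.

The difficulty is that the condition is very weak when $L$ is large. A support fails it only if one of the fitted coefficients is much smaller than the gradient. A hard instance must therefore produce a nearly vanishing coefficient on \emph{every} support of size $s$, except for those that encode a solution of a given local search problem. This includes the many supports that encode nothing at all.

\subsection{Related Work}
IHT was introduced in \cite{blumensath}. The hierarchy of basic feasible points, $L$-stationary points and coordinatewise (CW) minima is from \cite{beck-eldar}. Many methods add refitting or Newton steps to IHT \cite{foucart,nhtp,gpnp}, and \cite{aktas-pinar} combines them with diagonal scaling matrices (DSMs) computed by semidefinite programming. Global guarantees are known when a restricted condition number is bounded and the output may be denser than the comparator \cite{jain,liu-barber,axiotis}. Limits on such guarantees are studied in \cite{foster,lin}. These hardness results concern the objective value, so they do not apply to stationarity.

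The class PLS was defined in \cite{jpy}. Its complete problems include local maximum cut \cite{sy} and $k$-means with single point moves \cite{manthey}. For congestion games, hardness persists under a large multiplicative slack \cite{skopalik}, as it does here. In continuous optimization, finding a KKT point of a nonconvex quadratic over a box is complete for $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{fghs}. PLS-hardness is known for stationary points \cite{hollender} and second-order stationary points \cite{kontogiannis} of general nonconvex functions. In \eqref{eq:model} the objective is an explicit convex quadratic. We know of no published hardness result for its $L$-stationary points.

Two of our ingredients are familiar. Storing the evaluation of a circuit in the state of a local search goes back to \cite{jpy}. Generating exponentially many linear pieces from nested triangle waves is standard in the theory of ReLU networks \cite{telgarsky,yarotsky}.

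\subsection{Notation}
As in \cite{beck-eldar}, $C_s=\{x\in\R^n:\|x\|_0\le s\}$, and $\mathcal P_{C_s}$ is the projection onto $C_s$. The support of $x$ is $I_1(x)$, its complement is $I_0(x)$, and $M_s(x)$ is the $s$th largest of the numbers $|x_i|$. Unmarked norms are Euclidean or spectral, and $\|x\|_V^2=x^TVx$. We write $X\lesssim Y$ or $X=O(Y)$ when $|X|$ is at most an absolute constant times $Y$. All input data are rational.

\subsection{Contributions and Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:prelim} recalls the optimality conditions and the class PLS.
\item Section~\ref{sec:main} states the main theorem, proves membership in PLS, and identifies three neighboring problems that are easy.
\item Section~\ref{sec:encode} encodes a local search problem as a set of polygonal paths. A convex quadratic decreases along the paths, and its gradient stays bounded although they may be exponentially long.
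\item Section~\ref{sec:ls} turns the paths into an instance of \eqref{eq:model} and proves that every stationary point reveals a solution.
\item Section~\ref{sec:conseq} treats Bregman stationarity, the three DSM models of \cite{aktas-pinar}, and approximate stationarity.
\end{itemize}
The proofs of two elementary lemmas are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[\cite{beck-eldar}]
A point $x\in C_s$ is \emph{$L$-stationary} if $x\in\mathcal P_{C_s}(x-\frac1L\nabla f(x))$. It is \emph{basic feasible} if either $\nabla f(x)=0$, or $\|x\|_0=s$ and $\nabla f(x)$ vanishes on $I_1(x)$.
\end{definition}

\begin{lemma}[\cite{beck-eldar}]\label{lem:be}
A point $x\in C_s$ is $L$-stationary if and only if $\nabla_if(x)=0$ for $i\in I_1(x)$ and $|\nabla_jf(x)|\le LM_s(x)$ for $j\in I_0(x)$.
\end{lemma}

The condition thus weakens as $L$ grows, and basic feasibility is its limit. The next definition gives the two generalizations that we need.

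\begin{definition}[\cite{aktas-pinar}]\label{def:D}
For a diagonal $D\succ0$, a point $x\in C_s$ is \emph{$D$-stationary} if $\nabla_if(x)=0$ for $i\in I_1(x)$ and $|\nabla_jf(x)|\le D_{jj}^{1/2}M_s(D^{1/2}x)$ for $j\in I_0(x)$. For a differentiable convex $h$ with Bregman distance $D_h$, it is \emph{Bregman stationary} if it minimizes $\ip{\nabla f(x)}{x'-x}+D_h(x',x)$ over $x'\in C_s$.
\end{definition}

\begin{definition}[\cite{jpy}]
An instance of \textsc{LocalOpt} consists of Boolean circuits for two maps
\[
\val:\{0,1\}^\ell\to\{0,\dots,2^\ell-1\},\qquad \nxt:\{0,1\}^\ell\to\{0,1\}^\ell .
\]
A \emph{solution} is a string $\sigma$ with $\val(\nxt(\sigma))\le\val(\sigma)$. The class PLS consists of the search problems that reduce to \textsc{LocalOpt} in polynomial time.
\end{definition}

We will construct $f$ directly and recover $A$ and $b$ from it.

\begin{lemma}\label{lem:sos}
A nonnegative quadratic polynomial with rational coefficients can be written in polynomial time as $\frac12\|Ax-b\|^2$ with rational $A$ and $b$.
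\end{lemma}
\begin{proof}
Symmetric Gaussian elimination writes twice the polynomial as a sum of squares of rational affine functions with positive rational weights. A weight $k/k'$ equals $kk'/k'^2$. Expand $kk'$ in binary, and note that a power of two is a sum of at most two squares.
\end{proof}

\section{Complexity of Stationarity}\label{sec:main}
We normalize the Lipschitz constant by requiring $\|A\|\le1$.

\begin{theorem}\label{thm:main}
For every fixed rational $L\ge1$, the following problem is PLS-complete: given $A$, $b$ and $s$ with $\|A\|\le1$, find an $L$-stationary point of \eqref{eq:model}. The reduction from \textsc{LocalOpt} takes time polynomial in $L$ and in the size of the instance, and it produces a matrix $A$ of full column rank.
\end{theorem}

Because the reduction is polynomial in $L$, hardness also holds for $L=n^c$ with some absolute constant $c>0$. We first prove the easy half of the theorem.

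\begin{proof}[Proof of membership in PLS]
For a set $S$ of $s$ indices, let $x(S)$ be the least norm minimizer of $f$ among vectors supported in $S$. Suppose $x=x(S)$ is not $L$-stationary. Take $i\in S$ minimizing $|x_i|$ and $j\notin S$ maximizing $|\nabla_jf(x)|$. Then $|\nabla_jf(x)|>L|x_i|$. The descent lemma, applied at $x-x_ie_i-\nabla_jf(x)e_j$, gives
\begin{equation}\label{eq:swap}
f\big(x(S\cup\{j\}\setminus\{i\})\big)\le f(x)-\tfrac12\big(\nabla_jf(x)^2-x_i^2\big)<f(x).
\end{equation}
The values $f(x(S))$ have polynomial bit length. Scaling and rounding them, and using this swap as $\nxt$, gives an instance of \textsc{LocalOpt}.
\end{proof}

The next proposition shows that the theorem needs a finite $L$, an ill-conditioned matrix when $L>1$, and a constraint in place of a penalty. Parts 2 and 3 are routine consequences of sufficient decrease.

\begin{proposition}\label{prop:easy}
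Let $\|A\|\le1$ and fix $L>1$.
\begin{enumerate}
\item A basic feasible point can be found in polynomial time.
\item If $\|Aw\|^2\ge\|w\|^2/\varkappa$ for all $w\in C_{2s}$, then an $L$-stationary point can be found in time polynomial in $\varkappa$ and the input size.
\item For $\lambda>0$, a fixed point of IHT for $f(x)+\lambda\|x\|_0$ can be found in polynomial time. This means $\nabla_if(x)=0$ and $x_i^2\ge2\lambda/L$ on $I_1(x)$, and $\nabla_jf(x)^2\le2\lambda L$ on $I_0(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Start from an unconstrained minimizer $x$ whose support $S$ indexes independent columns. While $|S|>s$, delete the index $i$ whose removal increases the optimal value least, and let $x'$ be the refitted point. Suppose $x'_k=0$ for another $k\in S$. Then $x'$ is optimal on both $S\setminus\{i\}$ and $S\setminus\{k\}$, so $\nabla f(x')$ vanishes on $S$ and $x'=x$, a contradiction. Hence each deletion shrinks the support by exactly one.

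2. Let $f^*$ be the optimal value of \eqref{eq:model}. At $x=x(S)$ the hypothesis gives $f(x)-f^*\le\frac12s\varkappa\|\nabla f(x)\|_\infty^2$. By \eqref{eq:swap}, each swap multiplies this gap by at most $1-(1-L^{-2})/(s\varkappa)$. Nonzero gaps have polynomial bit length.

3. Start from an unconstrained minimizer, where the penalized objective is at most $n\lambda+\min f$. Deleting or inserting a violating index and refitting lowers it by at least $\lambda(1-1/L)$.
\end{proof}

\section{Encoding Local Search}\label{sec:encode}
Fix an instance of \textsc{LocalOpt}. We may assume that the zero string is not a solution.

\subsection{Configurations}
We simulate the iteration $\sigma\mapsto\nxt(\sigma)$ one gate at a time, together with a counter. Let $q$ be the number of gates of the circuit described below, and put $Q=2q$ and $U=8q$. Define the triangle waves
\[
\psi_k(\theta)=\dist(\theta,\,2^{k+1}U\Z),\qquad k=0,\dots,\ell .
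\]
They satisfy $\psi_k=\min\{\psi_{k+1},\,2^{k+1}U-\psi_{k+1}\}$. For an integer $T$ let $c(T)=U\lfloor(T+4)/8\rfloor$, so that $|c(T)-Tq|\le4q$. For each $k<\ell$, one of the four identities
\begin{equation}\label{eq:tags}
\psi_{k+1}=\psi_k,\qquad \psi_{k+1}=2^{k+1}U-\psi_k,\qquad \psi_{k+1}=2^kU\pm(\theta-c(T))
\end{equation}
holds on the whole interval $|\theta-c(T)|<U$, according as $\psi_{k+1}(c(T))$ is below, above or equal to $2^kU$. The name of this identity is the \emph{$k$th tag of $T$}. It is easy to compute from $T$ and does not depend on $q$.

A \emph{record} consists of an $(\ell+2)$-bit counter $T$, a string $\sigma$, the residue $T\bmod16$, and the $\ell$ tags of $T$. It is \emph{valid} if it is correctly formed and $T\le\val(\sigma)$. Take a circuit over the alphabet $\Z_{16}$, with fan-in two and bounded fan-out, that has three kinds of distinguished gates.
\begin{itemize}
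\item \emph{Copy gates} hold the input record, one entry each.
\item A \emph{check gate} has value $1$ exactly when the input record is valid.
\item \emph{Output gates} hold the record of $(T+1,\nxt(\sigma))$. The residue and each tag occupy one gate.
\end{itemize}
Order the $q$ gates topologically and chain copies of the circuit, called \emph{blocks}. Block $T$ occupies the \emph{times} $Tq,\dots,Tq+q-1$. A copy gate takes both of its inputs from the matching output gate of the preceding block, and returns the first.

Let $J=256$ and identify $\Z_J$ with $\Z_{16}^2$ as a set. A \emph{symbol} is a triple consisting of an \emph{index} $i\in\Z_J$, a \emph{stamp} $\nu\in\Z_{2U}$ and a \emph{datum} $e\in\Z_J$. The stamp is a time modulo $16q$, so it names a gate and a block number modulo $16$. The datum lists the two inputs of that gate and so determines the \emph{value} of the symbol. We discard check gate symbols whose value is not $1$, and residue output symbols whose value is not their block number. Let $N$ be the number of remaining symbols, so that $\ell\le Q\le N$.

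A symbol belongs to the \emph{slot} $\nu\bmod Q$ and to the \emph{cell} $(\nu\bmod Q,\,i)$. There are $JQ$ cells, each with at most $8J$ symbols. Regard the slots as the vertices of a $Q$-gon. We \emph{join} two slots if they span a side or a diagonal of a fixed zigzag triangulation, or if a gate of one reads a gate of the other. Each slot is joined to $O(1)$ others. Symbols in different cells are \emph{compatible} unless they violate one of two rules.
\begin{itemize}
\item[(C1)] Within a slot, either their stamps and data agree, or their stamps are $\nu+Q$ and $\nu$. In the latter case, if the second has datum $e$, the index of the first must precede that of the second in the order $e,e+1,\dots,e-1$ of $\Z_J$.
\item[(C2)] In joined slots, their stamps are at distance less than $Q$ in $\Z_{2U}$. If the gate at one stamp reads the gate at the other, the corresponding input of the former equals the value of the latter.
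\end{itemize}
Rule (C1) makes the cells of a slot update in an order that depends on the datum being erased. This lets two computations merge without any cell having two possible previous symbols.

\begin{definition}
A \emph{configuration} $z$ is a set of pairwise compatible symbols, one in each cell. An \emph{alternative} to $\alpha\in z$ is another symbol that can replace $\alpha$ to give a configuration. It is \emph{forward} or \emph{backward} if its stamp is that of $\alpha$ plus or minus $Q$.
\end{definition}

Evaluating blocks $1$ and $2$ from the record of $(0,0\cdots0)$ gives a configuration $z^0$. The following lemma, proved in Appendix~\ref{ap:config}, describes all configurations.

\begin{lemma}\label{lem:config}
Let $z$ be a configuration.
\begin{enumerate}
\item There are integers $t$ and $0\le j<J$ such that the slots carry the times $t-Q+1,\dots,t$, except that $j$ cells of the oldest slot carry $t+1$. The times $t-Q+2,\dots,t$ contain exactly one whole block. It is a correct evaluation on a valid record $(T-1,\sigma(z))$, and we normalize $t$ modulo $2U$ so that it is block $T$. A tag output symbol of $z$ in block $T'$ has the corresponding tag of $T'$ as its value.
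\item Each symbol of $z$ has at most one alternative, which is forward or backward. At most one symbol, the \emph{head}, has a forward alternative. If $\sigma(z)$ is not a solution, the head exists. Replacing it gives a configuration $z^+$ and increases $\theta(z)=t+j/J$ by $1/J$.
\item Suppose the head exists. Let $\beta$ be a symbol, other than the forward alternative, whose stamp is $Q$ more than that of the symbol of $z$ in its cell. Then $\beta$ is incompatible with the head or with at least two symbols of $z$.
\end{enumerate}
\end{lemma}

\subsection{Affine Forms}
From now on we use the parameters
\[
B=c_0\lceil L\rceil N,\qquad M=B^{26},\qquad \Lambda=B^{82},\qquad \delta=B^{-200},\qquad P=B^{300},
\]
where $c_0$ is a large absolute integer. Constants hidden by $\lesssim$ do not depend on $c_0$.

Let $\mathcal A$ be the affine space of pairs $u=(y,r)\in\R^N\times\R^\ell$ in which the coordinates $y_\beta$ of each cell sum to one. We identify a configuration $z$ with the point whose $y$ is the indicator of $z$ and whose $r_k$ is $J\psi_k(\theta(z))$. Passing to $z^+$ changes every $r_k$ by $\pm1$. It increases $r_\ell$, because $0\le\theta\le2^\ell U$.

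We need two affine functions of $y$. Let $\nu_\beta$ be the stamp of $\beta$. Put $\Delta(\nu)=\psi_0(\nu)-\psi_0(\nu-1)$ and $g(\nu)=\frac12\sum_{i=0}^3\Delta(\nu-iQ)$. Since $\Delta(\nu-4Q)=-\Delta(\nu)$, we have $g(\nu)-g(\nu-Q)=\Delta(\nu)$. Thus $\sum_\beta g(\nu_\beta)y_\beta$ and $J\psi_0(\theta)$ have the same increments as functions of $(t,j)$. Adding a constant to the former gives an affine function $r_0(y)$ that equals $J\psi_0(\theta)$ at every configuration. Next, let $[\cdot]$ denote the representative modulo $2U$ in $[-U,U)$. If all the times in a configuration are at distance less than $U$ from an integer $c$, then
\begin{equation}\label{eq:clock}
J(\theta-c)=\frac{J(Q-1)}2+\frac1Q\sum_\beta[\nu_\beta-c]\,y_\beta .
\end{equation}
At any other configuration the two sides differ by a multiple of $2U/Q=8$.

Let $\alpha$ be a symbol of the output gate for the $k$th tag. Its value modulo $4$ names an identity in \eqref{eq:tags}, and its stamp determines $c(T)$ modulo $2U$. Multiply the difference of the two sides of that identity by $J$, replace each $J\psi_i$ by $r_i$, and substitute \eqref{eq:clock}. The result is an affine function $\chi_\alpha$ on $\mathcal A$. Its linear part has bounded coefficients, and it is an integer at every configuration.

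\begin{definition}
For a symbol $\alpha$, the affine map $\eta_\alpha:\mathcal A\to\R^F$ has the following coordinates, padded with zeros to an absolute constant length $F$:
\begin{itemize}
\item $y_\beta$, for each $\beta$ in the cell of $\alpha$ with $\nu_\beta=\nu_\alpha+Q$;
\item $\Lambda y_\beta$, for every other $\beta\ne\alpha$ in that cell and every $\beta$ incompatible with $\alpha$;
\item $4F\Lambda\chi_\alpha$, if $\alpha$ is a tag output symbol.
\end{itemize}
We write $G_\alpha$ for the linear part of $\eta_\alpha$, so that $\|G_\alpha w\|\lesssim\Lambda\|w\|_1$.
\end{definition}

\begin{lemma}\label{lem:forms}
Let $z$ be a configuration.
\begin{enumerate}
\item If $\alpha\in z$ then $\eta_\alpha(z)=0$. If $\alpha\notin z$ then $|\ip{\phi}{\eta_\alpha(z)}|\ge1$ for all $\phi\in[1,2]^F$.
\item Let $z+d$ arise by replacing $\alpha$ with its alternative $\beta$. Then $G_{\alpha'}d=0$ for every other $\alpha'\in z$. The only nonzero coordinate of $G_\alpha d$ is that of $\beta$. It equals $1$ if $\beta$ is forward and $\Lambda$ if $\beta$ is backward.
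\item Let $\alpha^+$ be the head of $z$ and let $\alpha^-\in z\setminus\{\alpha^+\}$. If $w$ is parallel to $\mathcal A$ and its coordinates at the alternatives to $\alpha^+$ and $\alpha^-$ (where these exist) vanish, then
\[
\|w\|_1\lesssim \frac{N^3}{\Lambda}\max_{\alpha\in z\setminus\{\alpha^-\}}\|G_\alpha w\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\alpha\in z$ be a tag output symbol in block $T'\in\{T-1,T,T+1\}$. For $z$ and for each $z+d$, all the times and $\theta$ lie within $3q$ of $T'q$, hence within $7q<U$ of $c(T')$. So $\chi_\alpha$ vanishes at $z$ and at $z+d$. This proves part 2 and the first half of part 1.

If $\alpha\notin z$, the coordinates of $\eta_\alpha(z)$ of the first two kinds lie in $\{0,1,\Lambda\}$, and one of them is nonzero. The remaining coordinate is either zero or at least $4F\Lambda$ in absolute value, in which case it dominates. This completes part 1.

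For part 3, call the maximum $\bar\eta$. Let $\beta\notin z$ be neither of the two alternatives. We claim that $\Lambda y_\beta$ is a coordinate of $\eta_\alpha$ for some $\alpha\in z\setminus\{\alpha^-\}$. If $\beta$ is in the cell of $\alpha^-$, it is incompatible with another symbol of $z$. Otherwise the symbol of $z$ in the cell of $\beta$ will do, unless Lemma~\ref{lem:config}(3) applies and supplies one. Hence the $y$ part of $w$ has $\ell_1$ norm $O(N\bar\eta/\Lambda)$. For each $k$, the whole block has $J\ge2$ symbols for the $k$th tag, and one of them differs from $\alpha^-$. It gives $|w_{r_{k+1}}|\le|w_{r_k}|+O(N\bar\eta/\Lambda)$, where $w_{r_0}=O(N\bar\eta/\Lambda)$ is the change in $r_0$. Summing over $k$ finishes the proof.
\end{proof}

\subsection{The Energy}
We want a convex quadratic whose minimum on the line through $z$ and $z^+$ is exactly $z^+$. Define
\[
E(u)=\tfrac12\|y\|^2-r_\ell+2^{-\ell}P^{-3}\Pi(u)+\mathrm{const},\qquad
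\Pi=\sum_{k=0}^{\ell-1}(\ell-k)(r_{k+1}-r_k)(r_{k+1}+r_k-2^{k+1}JU).
\]

\begin{lemma}\label{lem:energy}
The function $E$ is strongly convex with modulus at least $2^{-\ell}P^{-3}$, and we choose the constant so that $E\ge0$. The rows of $\nabla^2E$ have $\ell_1$ norm at most $2$. At a configuration $z$ we have $\|\nabla E(z)\|_\infty\lesssim1$. If $z+d^+$ and $z+d^-$ arise from a forward and a backward alternative, then
\[
\ip{\nabla E(z)}{d^+}=-2,\quad \ip{\nabla E(z)}{d^-}=0,\quad \ip{d^-}{\nabla^2E\,d^-}=2,\quad |\ip{d^+}{\nabla^2E\,d^-}|\le P^{-2}.
\]
\end{lemma}
\begin{proof}
The quadratic part of $\Pi$ is $\sum_{k\ge1}r_k^2-\ell r_0^2$, and the coefficients of $r_0(y)$ are at most $2$ in absolute value. At configurations $\|\nabla\Pi\|_\infty\lesssim2^\ell N^2$. This gives the first three claims. It also gives the last inequality, since $d^+$ and $d^-$ change $y$ in different cells.

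Between $\theta(z)$ and $\theta(z^+)$, the function $\psi_{k+1}-2^kU$ does not change sign. So one factor of each term of $\Pi$ vanishes at both $z$ and $z^+$, and $\Pi$ vanishes on the line through them. Therefore $E(z^++a(z-z^+))=E(z^+)+a^2$ for all real $a$. Apply this to the pairs $(z,z+d^+)$ and $(z+d^-,z)$.
\end{proof}

\section{The Least Squares Instance and Its Analysis}\label{sec:ls}

\subsection{Construction}
Each symbol $\alpha$ will own many variables. Keeping a substantial fraction of them out of the support forces $\eta_\alpha\approx0$. The cardinality constraint will require this for all cells but one. A separate set of auxiliary variables eliminates the supports that impose conflicting requirements.

Let $\Phi=\{1,1+\frac1P,\dots,2-\frac1P\}^F$ and $W=|\Phi|=P^F$. The matrix $\bar\Sigma=W^{-1}\sum_{\phi\in\Phi}\phi\phi^T$ satisfies $\bar\Sigma\succeq I/16$. Hence
\[
V=MI-\bar\Sigma^{-1}\qquad\text{satisfies}\qquad \tfrac M2I\preceq V\preceq MI .
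\]
Put
\[
m=(JQ-1)W,\qquad n=NW+(m+1)(1+m+m^2),\qquad s=n-m,\qquad \gamma=P^{-2}n^{-3}.
\]
Let $\eps_0>0$ be a small parameter and let $\eps=\eps_0^3$. For $1\le i,j\le m$ define
\begin{gather*}
\kappa_1=10m,\qquad \kappa_2=\eps_0^{-2},\qquad \kappa_{ij}=\eps_0^{-4}n^{4(im+j)},\\
o_i=\frac{1-i\kappa_1^2}{1+i\kappa_1^2},\qquad o_{ij}=\frac{1+j\kappa_2^2o_i}{1+j\kappa_2^2},\qquad h_{ij}=-\frac1{o_{ij}} .
\end{gather*}
We write $O^*(X)$ for a quantity of absolute value at most $2^{\mathrm{poly}}X$. Here the polynomial, in $L$ and the size of the \textsc{LocalOpt} instance, is fixed and does not depend on $\eps_0$ or on the point under study. We take $\log_2(1/\eps_0)$ to be a sufficiently large polynomial. Then $\eps\le P^{-2}$, and all the $o_i$ and $o_{ij}$ lie in $[-1+\frac1{100m^3},\,-1+\frac1{40m^2}]$.

The \emph{hidden variables} are $u\in\mathcal A$, a vector $\xi_\alpha\in\R^F$ for each symbol, and scalars $v$ and $\zeta_{ij}$. They determine a vector $\rho\in\R^n$ as follows. Its $NW$ \emph{main} coordinates are $\rho_{\alpha,\phi}=\ip{\phi}{\xi_\alpha}$, for $\phi\in\Phi$. The other coordinates form \emph{families} of $m+1$ equal entries, on three levels:
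\[
\gamma\kappa_1(v+1)\ \ \text{(level 1)},\qquad \gamma\kappa_2(v-o_i)\ \ \text{(level 2)},\qquad \gamma\kappa_{ij}\zeta_{ij}\ \ \text{(level 3)}.
\]
With $\lambda(u)=W\eps\gamma^{-2}\ip{\nabla E(z^0)}{u-z^0}$, define
\begin{equation}\label{eq:f}
\begin{split}
f(x)=\min_{u,\xi,v,\zeta}\Big\{&W\eps E(u)+\frac W2\sum_\alpha\|\eta_\alpha(u)-\xi_\alpha\|_{V^{-1}}^2+\frac{\gamma^2}2\big(v-1+\lambda(u)\big)^2\\
&+\frac{\gamma^2}2\sum_{i,j}h_{ij}(v-o_{ij}-\zeta_{ij})^2+\frac12\|x-\rho\|^2\Big\}.
\end{split}
\end{equation}
The expression in braces is a nonnegative quadratic, jointly strictly convex in $x$ and the hidden variables. So $f$ is a nonnegative quadratic with $0\prec\nabla^2f\preceq I$, and it is computable in polynomial time. Lemma~\ref{lem:sos} provides $A$ and $b$.

For the rest of this section, fix an $n$-stationary point $x$. Since $L\le n$, this covers all $L$-stationary points. Give the hidden variables their optimal values in \eqref{eq:f}, so that $\nabla f(x)=x-\rho$. Choose $S\supseteq I_1(x)$ with $|S|=s$, and let $R$ be its complement, so $|R|=m$. By Lemma~\ref{lem:be}, $\rho=x$ on $S$, $\rho=-\nabla f(x)$ on $R$, and
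\begin{equation}\label{eq:tau}
\tau:=\max_{j\in R}|\rho_j|\le n\min_{i\in S}|\rho_i| .
\end{equation}

Let $\mu_\alpha$ be the fraction of the $W$ indices of $\alpha$ that lie in $R$. Put
\[
\Sigma_\alpha=\frac1W\sum_{(\alpha,\phi)\in R}\phi\phi^T,\qquad p_\alpha=\Sigma_\alpha\xi_\alpha,
\]
and abbreviate $\eta_\alpha=\eta_\alpha(u)$ and $\lambda=\lambda(u)$. Optimality in $\xi_\alpha$ gives $\eta_\alpha=\xi_\alpha+Vp_\alpha$. Optimality in $u$ gives, for every $\omega$ parallel to $\mathcal A$,
\begin{equation}\label{eq:balance0}
\eps\ip{\nabla E(u)}{\omega}+\eps(v-1+\lambda)\ip{\nabla E(z^0)}{\omega}+\sum_\alpha\ip{p_\alpha}{G_\alpha\omega}=0 .
\end{equation}
The following estimates for a single symbol are proved in Appendix~\ref{ap:symbol}.

\begin{lemma}\label{lem:symbol}
For every symbol, with the subscript omitted, the following hold.
\begin{enumerate}
\item $\|p\|\lesssim\mu\tau$, \ $\|\xi\|\le2\|\eta\|$, \ $\ip p\eta\ge\frac M2\|p\|^2$, \ and $\|\eta-Mp\|\lesssim(1-\mu)\|\xi\|$.
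\item If $\mu\ge2/P$, then $\|\xi\|\lesssim\tau/\mu$, \ $\|\xi\|\lesssim\|p\|/\mu^3$, \ and $\|\eta\|\lesssim(M+1/\mu)\tau$.
\item If $\mu\ge1/2$, then $\|\eta\|^2\lesssim M\ip p\eta$.
\item $p=K\eta$ for a matrix $K\succeq0$ that satisfies $\|K\|\lesssim K_{kk}$ for every $k$.
\end{enumerate}
\end{lemma}

\subsection{Eliminating Conflicting Supports}
The level 1 family always has small coefficients, so it rules out every support with a large gradient. The danger is that $R$ could be filled with indices from this family. However many are used, a level 2 family then nearly vanishes. Level 2 is protected in the same way by level 3, and level 3 by the configuration $z^0$.

\begin{lemma}\label{lem:filter}
The set $R$ contains only main indices, and $\tau\le P^{-2}$.
\end{lemma}
\begin{proof}
Every family has more than $|R|$ indices, so it meets $S$. By \eqref{eq:tau},
\begin{equation}\label{eq:family}
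\text{the entries of every family have absolute value at least }\tau/n .
\end{equation}
Optimality in $v$ and $\zeta$ shows that $v$ is a weighted average of \emph{centers}. The center $1-\lambda$ has weight $1$. A family with $k\ge1$ indices in $R$ contributes, according to its level,
\[
-1\text{ with weight }k\kappa_1^2,\qquad o_i\text{ with weight }k\kappa_2^2,\qquad o_{ij}\text{ with weight }h'_{ij}=\big(h_{ij}^{-1}+(k\kappa_{ij}^2)^{-1}\big)^{-1}\in[\tfrac12,2].
\]
The entries of a level 3 family equal $\gamma h'_{ij}(v-o_{ij})/(k\kappa_{ij})$ if $k\ge1$, and $\gamma\kappa_{ij}(v-o_{ij})$ if $k=0$.

We first bound $u$ and $v$. For the given $v$, the point $u$ minimizes
\[
\Psi(u)+W\eps\big(E(u)+(v-1)\ip{\nabla E(z^0)}{u-z^0}\big)+\tfrac12\gamma^2\lambda(u)^2 .
\]
Here $\Psi$ is obtained by minimizing over $\xi$ the second term of \eqref{eq:f} plus $\frac12\sum\rho_j^2$, summed over the main indices in $R$. It is a nonnegative quadratic of polynomial bit length that does not involve $\eps_0$, so it has a minimizer of norm $O^*(1)$. Comparing $u$ with that minimizer and using the strong convexity of $E$ gives $\|u\|=O^*(1+|v|)$. Since $|v|\le1+|\lambda|$, we obtain $|v|\le2$ and $\lambda=O^*(\eps)$.

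Now \eqref{eq:family} for level 1 gives $\tau\le3n\gamma\kappa_1\le P^{-2}$. The $o_i$ are distinct and do not depend on $\eps_0$, so this bound allows $R$ to meet at most one level 2 family. Any level 3 family that meets $R$ has entries $O^*(\eps_0^4)$. Suppose that $R$ meets some family. We reach a contradiction in each of three cases.

Case 1. $R$ has $i\ge1$ indices of level 1. The other centers exceed $-1$ by at least $1/(100m^3)$ and have total weight at least $1$. Hence $1/\tau=O^*(1)$, and by \eqref{eq:family} $R$ misses level 3. If $R$ meets the level 2 family $i'$, the averaging equation gives $\kappa_2^2(v-o_{i'})=O^*(1)$, so that family has entries $O^*(\eps_0^2)$. Otherwise $v=o_i+O^*(\eps)$, and the level 2 family $i$ has entries $O^*(\eps_0)$. Both contradict \eqref{eq:family}.

Case 2. $R$ misses level 1 and has $j\ge1$ indices in the level 2 family $i$. Then $v=o_i+O^*(\kappa_2^{-2})$. At most $m$ level 3 families meet $R$, and their centers are within $1/(30m^2)$ of $v$. As $1-\lambda-v\ge3/2$, the averaging equation gives $j\kappa_2^2(v-o_i)\ge1$. Hence $\tau\ge\gamma\eps_0^2/m$, and again $R$ misses level 3. Therefore $v=o_{ij}+O^*(\eps\kappa_2^{-2})$. The family $(i,j)$ then has entries $O^*(\eps_0^3)$, which contradicts \eqref{eq:family}.

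Case 3. $R$ meets level 3 only. The total weight is at most $1+2m$, so $v+1\ge1/(2m)$ and $1/(3m)\le v-o_{ij}\le3$. The entries of a family that meets $R$ thus lie between $\gamma/(6m^2\kappa_{ij})$ and $6\gamma/\kappa_{ij}$. Distinct $\kappa_{ij}$ differ by a factor of at least $n^4$, so by \eqref{eq:family} exactly one family meets $R$. Moreover $\tau$ equals $\eps_0^4$ up to factors $O^*(1)$ in both directions.

For that family $h'_{ij}o_{ij}=-1+O^*(\eps_0^8)$, and so $v+\lambda=\frac{h'_{ij}}{1+h'_{ij}}\lambda+O^*(\eps_0^8)$. Put $w=u-z^0$, and note that $\lambda\ip{\nabla E(z^0)}{w}\ge0$. Taking $\omega=w$ in \eqref{eq:balance0} gives
\begin{equation}\label{eq:start}
\ip{w}{\nabla^2E\,w}+\frac1\eps\sum_\alpha\ip{p_\alpha}{G_\alpha w}\le O^*(\eps_0^8)\,\|w\| .
\end{equation}
Since $\|p_\alpha\|\lesssim\tau$, this first yields $\|w\|=O^*(\eps_0)$. By Lemma~\ref{lem:forms}(1) and $\xi_\alpha=\eta_\alpha-Vp_\alpha$, every index of a symbol $\alpha\notin z^0$ then has $|\rho|\ge1/2>\tau$. Such indices lie outside $R$, so $p_\alpha=0$. For $\alpha\in z^0$ we have $\ip{p_\alpha}{G_\alpha w}=\ip{p_\alpha}{\eta_\alpha}\ge0$. Thus \eqref{eq:start} improves to $\|w\|=O^*(\eps_0^8)$. As $\|\xi_\alpha\|\le2\|\eta_\alpha\|$, all $m+W$ indices of the symbols of $z^0$ have $\rho=O^*(\eps_0^8)$. One of them lies in $S$, which contradicts \eqref{eq:tau}.
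\end{proof}

Since $R$ meets no family, $v=1-\lambda$, and \eqref{eq:balance0} becomes
\begin{equation}\label{eq:balance}
\eps\ip{\nabla E(u)}{\omega}+\sum_\alpha\ip{p_\alpha}{G_\alpha\omega}=0 .
\end{equation}

\subsection{Decoding a Stationary Point}
Call a symbol $\alpha$ \emph{held} if $\mu_\alpha\ge\delta$. For held symbols, Lemmas~\ref{lem:symbol}(2) and~\ref{lem:filter} give
\begin{equation}\label{eq:held}
\|\eta_\alpha\|\lesssim\tau/\delta\le B^{-400}.
\end{equation}

\begin{lemma}\label{lem:decode}
At least $JQ-1$ symbols are held. From $R$ one can compute in polynomial time a configuration $z$ that contains all of them and whose head, if it exists, is held.
\end{lemma}
\begin{proof}
We have $\sum_\alpha\mu_\alpha=JQ-1$ and $N\delta<1$, which gives the count. Let $\alpha$ be held. By \eqref{eq:held}, $y_\beta=O(B^{-400})$ for every other $\beta$ in its cell and every $\beta$ incompatible with it, and so $y_\alpha\ge1/2$. Hence the held symbols lie in distinct cells and are compatible. If one cell has no held symbol, it contains some $\beta$ with $y_\beta\ge1/(8J)$, and this $\beta$ is compatible with all held symbols. So a configuration containing the held symbols exists. Take the one with the largest $\theta$. If its head were not held, its successor would be a better choice.
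\end{proof}

\begin{proposition}\label{prop:core}
Let $z$ be given by Lemma~\ref{lem:decode}. If $\sigma(z)$ is not a solution, then there are main indices $i\in S$ and $j\in R$ with $|\nabla_jf(x)|>L|x_i|$.
\end{proposition}
\begin{proof}
It suffices to show that $\tau>0$ and that some symbol with $\mu_\alpha<1$ has $\|\xi_\alpha\|\lesssim\tau/B$.

Let $\alpha^+$ be the head of $z$, and let $\alpha^-$ minimize $\mu_\alpha$ over $z\setminus\{\alpha^+\}$. Every symbol of $z$ other than $\alpha^-$ is held. We use the subscripts $\pm$ for $\alpha^\pm$. Let $z+d^\pm$ be the configurations given by their alternatives. Write
\[
w=u-z=a^+d^++a^-d^-+w',
\]
where $a^\pm$ are the coordinates of $u$ at the two alternatives. If $\alpha^-$ has no alternative, set $a^-=0$ and $d^-=0$. By Lemma~\ref{lem:forms}(2), $a^+$ is a coordinate of $\eta_+$, and $\eta':=G_+w'$ is $\eta_+$ with that coordinate set to zero. Also $G_\alpha w'=\eta_\alpha$ for $\alpha\in z\setminus\{\alpha^\pm\}$. Lemma~\ref{lem:forms}(3) gives
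\begin{equation}\label{eq:pin}
\|w'\|_1\lesssim N^3\bar\eta/\Lambda,\qquad\text{where}\quad \bar\eta=\max\Big\{\|\eta'\|,\ \max_{\alpha\in z\setminus\{\alpha^\pm\}}\|\eta_\alpha\|\Big\}.
\end{equation}
We will use $\|d^\pm\|_\infty\le1$ and $\|d^\pm\|_1\lesssim N$ without comment.

Case 1. $R$ contains an index $(\beta,\phi)$ with $\beta\notin z$. In this case a few indices of $R$ keep $u$ away from $z$, and they carry a much larger gradient than the rest.

We have $|\ip\phi{\eta_\beta}|\lesssim M\tau$, so Lemma~\ref{lem:forms}(1) gives $\|w\|_1\gtrsim1/\Lambda$. By \eqref{eq:held} and \eqref{eq:pin}, $\|a^+d^++w'\|_1\lesssim N^3B^{-400}$. Hence $|a^-|\gtrsim1/(N\Lambda)$. Since $\Lambda a^-$ is a coordinate of $\eta_-$, the symbol $\alpha^-$ is not held. So exactly $JQ-1$ symbols are held, and each has $\mu_\alpha\ge1-N\delta\ge1/2$. At least one of them has $\mu_\alpha<1$, because $\mu_\beta>0$.

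The symbols that are not held contribute $O(N\Lambda\delta\tau\|\omega\|_1)$ to \eqref{eq:balance}. Take $\omega=d^-$. The held symbols contribute nothing, and $|\ip{\nabla E(u)}{d^-}|\ge|a^-|$ by Lemma~\ref{lem:energy}. Thus $\eps|a^-|\lesssim N^2\Lambda\delta\tau$, and in particular $\tau>0$. As $\|\nabla E(u)\|_\infty\lesssim1+|a^-|\lesssim N\Lambda|a^-|$, we get
\[
\eps\|\nabla E(u)\|_\infty\lesssim N^3\Lambda^2\delta\tau .
\]
Next take $\omega=w-a^-d^-$, and let $\hat\eta$ be the largest $\|\eta_\alpha\|$ over held $\alpha$. Then $G_\alpha\omega=\eta_\alpha$ for held $\alpha$, and $\|\omega\|_1\lesssim N^3\hat\eta$. By Lemma~\ref{lem:symbol}(3) and \eqref{eq:balance},
\[
\hat\eta^2/M\lesssim\sum_{\alpha\text{ held}}\ip{p_\alpha}{\eta_\alpha}\lesssim N^6\Lambda^2\delta\tau\hat\eta .
\]
Hence every held symbol has $\|\xi_\alpha\|\le2\hat\eta\lesssim B^{-4}\tau$, as required.

Case 2. Every index in $R$ belongs to a symbol of $z$. In this case the largest gradient is due to the head, and we show that $\|\xi_-\|\lesssim\tau/B$. Counting indices gives $\sum_{\alpha\in z\setminus\{\alpha^+\}}(1-\mu_\alpha)=\mu_+\in[\delta,1]$. Therefore
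\[
1-\mu_+\le\mu_-<1,\qquad \mu_\alpha\ge1/2\quad\text{for }\alpha\in z\setminus\{\alpha^\pm\}.
\]

We first claim that
\begin{equation}\label{eq:back}
\Lambda|a^-|+\|\eta_-\|\lesssim N^3\bar\eta+\tau/P .
\end{equation}
We have $\eta_-=\Lambda a^-e_k+G_-w'$ for some coordinate $k$, and $\|G_-w'\|\lesssim N^3\bar\eta$ by \eqref{eq:pin}. So only $a^-$ needs a bound, and we may assume that $\alpha^-$ has an alternative. Take $\omega=d^-$ in \eqref{eq:balance} and write $p_-=K\eta_-$. Lemma~\ref{lem:energy} gives
\[
(2\eps+\Lambda^2K_{kk})\,|a^-|\lesssim\Lambda\|K\|N^3\bar\eta+\eps\big(N^3\bar\eta/\Lambda+|a^+|P^{-2}\big).
\]
Since $\|K\|\lesssim K_{kk}$ and $\Lambda|a^+|\lesssim\Lambda\tau/\delta\le P\tau$, the claim follows.

In particular $\|w\|_1\lesssim N^4\tau/\delta$, so $\ip{\nabla E(u)}{d^+}\le-1$. Taking $\omega=d^+$ in \eqref{eq:balance} gives
\begin{equation}\label{eq:forward}
\eps\le\|p_+\|\lesssim\mu_+\tau .
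\end{equation}
Thus $\tau>0$. By Lemma~\ref{lem:symbol}(2), $\bar\eta\lesssim(M+1/\mu_+)\tau$, so \eqref{eq:forward} also gives $\eps\bar\eta\lesssim M\tau^2$.

Now take $\omega=w-a^+d^+$. Because $\ip{\nabla E(z)}{d^-}=0$, we obtain
\begin{equation}\label{eq:work}
\Big|\ip{p_+}{\eta'}+\sum_{\alpha\in z\setminus\{\alpha^+\}}\ip{p_\alpha}{\eta_\alpha}\Big|
\lesssim\frac{\eps N^3\bar\eta}{\Lambda}+\eps\Big(\frac{N^4\tau}{\delta}\Big)^2\lesssim\frac{\tau^2}{M^2}.
\end{equation}
The terms of the sum are nonnegative. Let $p'$ be $p_+$ with the coordinate of the forward alternative set to zero, so that $\ip{p_+}{\eta'}=\ip{p'}{\eta'}$. By Lemma~\ref{lem:symbol}(1,2),
\[
\eta'=Mp'+e',\qquad \|e'\|\lesssim(1-\mu_+)\,\tau/\mu_+ .
\]

Suppose first that $1-\mu_+\ge B^{-4}$. We have $-\ip{p'}{\eta'}\le\|p'\|\|e'\|\lesssim\tau^2$. So \eqref{eq:work} gives $M\|p_-\|^2\lesssim\tau^2$. As $\mu_-\ge B^{-4}$, Lemma~\ref{lem:symbol}(2) yields $\|\xi_-\|\lesssim B^{12}M^{-1/2}\tau=\tau/B$.

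Suppose instead that $1-\mu_+<B^{-4}$. Then $\|e'\|\lesssim B^{-4}\tau$, and $\ip{p'}{\eta'}\ge(\|\eta'\|^2-\|e'\|^2)/(2M)$. By \eqref{eq:work} and Lemma~\ref{lem:symbol}(3), $\bar\eta^2\lesssim\|e'\|^2+\tau^2/M\lesssim B^{-8}\tau^2$. Then \eqref{eq:back} yields $\|\xi_-\|\le2\|\eta_-\|\lesssim\tau/B$.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:main}]
Build the instance \eqref{eq:f}. Since $F$ is an absolute constant, $n$ and all bit lengths are polynomial in $L$ and the size of the \textsc{LocalOpt} instance. Given an $L$-stationary point $x$, compute $z$ by Lemma~\ref{lem:decode}. The conclusion of Proposition~\ref{prop:core} would contradict Lemma~\ref{lem:be}, so $\sigma(z)$ is a solution.
\end{proof}

\section{Consequences for $D$ and Bregman Stationarity}\label{sec:conseq}
The freedom in $L$ lets a single construction cover many other conditions.

\begin{corollary}\label{cor:all}
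Fix $L\ge1$. On the instances of Theorem~\ref{thm:main}, a solution of \textsc{LocalOpt} can be computed in polynomial time from any of the following:
\begin{enumerate}
\item a $D$-stationary point, for any diagonal $0\prec D\preceq LI$;
\item a Bregman stationary point, for any $h$ with $L$-Lipschitz gradient;
\item a CW-minimum.
\end{enumerate}
\end{corollary}
\begin{proof}
Each of these is $L$-stationary. For the first, use Definition~\ref{def:D}. For the second, use $D_h(x',x)\le\frac L2\|x'-x\|^2$. For the third, \cite{beck-eldar} shows that a CW-minimum is $L$-stationary whenever $L\ge\|A\|^2$.
\end{proof}

The three DSM models of \cite{aktas-pinar} minimize $\sum_iD_{ii}$, $\sum_iD_{ii}^2$ or $\max_iD_{ii}$ over diagonal $D\succeq A^TA$. The first two can return entries much larger than $\|A\|^2$, so they need a separate argument.

\begin{corollary}\label{cor:sdp}
For each of these three models, it is PLS-hard to find a point that is $D$-stationary for some optimal $D$.
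\end{corollary}
\begin{proof}
Run the reduction with $L=2NF+2$, which is legitimate because $N$ does not depend on $L$. Since $I$ is feasible, the third model has $D\preceq I$ and the other two have $D\preceq nI$. So a $D$-stationary point is $n$-stationary. By Proposition~\ref{prop:core}, it remains to show that $D_{ii}\le L$ at the main indices.

Let $H$ be the Hessian of the expression in \eqref{eq:f} with respect to the hidden variables, and let $Z$ be the linear part of $\rho$. Then $A^TA=I-ZH^{-1}Z^T$. Split the hidden variables into $(u,\xi)$ and $(v,\zeta)$, so that $Z$ is block diagonal with blocks $Z_1$ and $Z_2$. The diagonal blocks of $H$ satisfy $H_k\succeq Z_k^TZ_k$ and $\|H_k^{-1}\|=O^*(1)$. For $k=1$ the latter holds because the maps $\eta_\alpha$ together determine $u$. The off-diagonal block of $H$ is $O^*(\eps)$. Hence the block of $A^TA$ that couples main and auxiliary indices has norm $O^*(\eps)\le n^{-3}$. The main block of $ZH^{-1}Z^T$ has norm at most $1$ and rank at most $NF$, so its trace is at most $NF$.

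Let $D$ minimize $\sum_iD_{ii}^k$, where $k\in\{1,2\}$. Replace its main entries by $1$ and add $n^{-3}I$. The result is feasible, so $\sum_{i\text{ main}}(D_{ii}^k-1)\le1$. On the other hand $D_{ii}^k-1\ge-2(1-(A^TA)_{ii})$. Therefore $D_{ii}\le2+2NF$ at every main index.
\end{proof}

Finally, the hardness does not depend on asking for an exact fixed point.

\begin{corollary}\label{cor:approx}
Fix $L\ge1$. Given $A$, $b$, $s$ with $\|A\|\le1$ and a tolerance $\epsilon>0$ in binary, it is PLS-hard to find $x$ and $x^+\in\mathcal P_{C_s}(x-\frac1L\nabla f(x))$ with $\|x-x^+\|\le\epsilon$.
\end{corollary}
\begin{proof}
Use the instance for $2L$. Let $S$ be the $s$ indices kept by the projection, and let $\tilde x=x(S)$. We have $\|\nabla_Sf(x)\|\le L\epsilon$, and $x$ has norm at most $\epsilon$ outside $S$. As $A$ has full column rank, $\|x-\tilde x\|\le2^{\mathrm{poly}}\epsilon$. Hence $\|\nabla f(\tilde x)\|_\infty\le LM_s(\tilde x)+2^{\mathrm{poly}}\epsilon$. The left side is either zero or at least $2^{-\mathrm{poly}}$. For a sufficiently small $\epsilon$ of polynomial bit length, $\tilde x$ is therefore $2L$-stationary.
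\end{proof}

For $L>1$, IHT reaches this tolerance in a number of steps polynomial in $1/\epsilon$ and the initial objective value \cite{beck-eldar,aktas-pinar}. Corollary~\ref{cor:approx} rules out a running time polynomial in $\log(1/\epsilon)$ and the input size, unless all of PLS is solvable in polynomial time.

\section{Conclusion}
We proved that finding a fixed point of hard thresholding for least squares is PLS-complete for every safe step size. The same holds for the weighted and Bregman conditions of Section~\ref{sec:conseq}. Together with Proposition~\ref{prop:easy}, this places the boundary of tractability in the hierarchy of \cite{beck-eldar} between basic feasibility and $L$-stationarity. It also explains why fast convergence theorems for these methods are local, or assume a restricted condition number.

The result is about the worst case. Our instances are exponentially ill-conditioned, and the degree of the polynomial reduction is very large. Two questions remain open: whether the problem stays hard when $L$ is exponentially large, and whether it becomes easy after a small random perturbation of $A$ and $b$.

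\appendix
\section{Structure of Configurations}\label{ap:config}
\begin{proof}[Proof of Lemma~\ref{lem:config}]
1. Choose one symbol of $z$ in each slot $i\in\{0,\dots,Q-1\}$, and write its stamp as $i+Qk_i$ with $k_i\in\Z_8$. For joined slots $i<i'$, rule (C2) says that $k_i-k_{i'}$ is congruent to some $k(i,i')\in\{0,1\}$. On a triangle $i<i'<i''$ of the triangulation, $k(i,i'')$ and $k(i,i')+k(i',i'')$ are congruent modulo $8$, hence equal. By induction over the triangulation, $\sum_ik(i,i+1)=k(0,Q-1)\le1$. So the chosen stamps are $Q$ consecutive residues.

By (C1) a slot has at most two stamps, $\nu$ and $\nu+Q$. If it has both, either may be chosen above, which forces the other slots to carry exactly $\nu+1,\dots,\nu+Q-1$. This gives $t$ modulo $2U$, and $j$.

Any $2q-1$ consecutive times contain exactly one whole block. By (C2) it is evaluated correctly. Its check gate shows that its input record is valid, and its residue gate shows that its output counter $T$ agrees with its block number modulo $16$. So the normalization is possible. All other symbols lie in blocks $T-1$ and $T+1$. Output symbols of block $T-1$ agree with the copy gates of block $T$, which hold the valid record with counter $T-1$. Symbols of block $T+1$ are evaluated correctly from the outputs of block $T$. The claim on tags follows.

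2. Consider a cell of the oldest slot. The other slots force its time to be $t-Q+1$ or $t+1$, and the time determines the symbol. At time $t+1$ the datum is fixed by the gates it reads, whose times lie in $t-Q+2,\dots,t$. At time $t-Q+1$ the datum is fixed by any other cell with that time. If there is no such cell, (C1) requires our cell to be last in the order, and only one datum does this. So the cell has at most one alternative. By (C1), a forward alternative is possible only for the first cell in the order among those with time $t-Q+1$.

For a cell in another slot, (C1) shows that an alternative gives that slot two stamps. By part 1, this requires that $j=0$, that the slot has time $t$, and that the alternative is backward. The cell must then be last in the order, which again fixes the datum.

If $\sigma=\sigma(z)$ is not a solution, then $T\le\val(\sigma)+1\le\val(\nxt(\sigma))$. So the input record of block $T+1$ is valid, and the correctly evaluated symbols with time $t+1$ were not discarded. Placing one in the first cell with time $t-Q+1$ respects (C1) and (C2). Whenever a forward alternative changes the whole block, the new whole block has output counter $T+1$. So the normalizations of $z$ and $z^+$ agree, and $\theta$ grows by $1/J$.

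3. Let $t'$ be the time of the symbol of $z$ in the cell of $\beta$. If $t'>t-Q+1$, then $\beta$ is incompatible with every symbol of time $t'-1$, since the slots are joined and the stamps differ by $Q+1$. In $z$ such symbols either fill a slot or include the head. Now let $t'=t-Q+1$. If $\beta$ is not in the cell of the head, it is incompatible with the head by (C1). If it is in that cell, its datum is wrong, so it is incompatible with all $J$ symbols of a gate that it reads.
\end{proof}

\section{Estimates for a Single Symbol}\label{ap:symbol}
\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
1. The first bound follows from $p=W^{-1}\sum_{(\alpha,\phi)\in R}\rho_{\alpha,\phi}\,\phi$. From $\eta=\xi+Vp$ we get
\[
\xi^TV^{-1}\eta\ge\xi^TV^{-1}\xi,\qquad \ip p\eta=\xi^T\Sigma\xi+p^TVp,\qquad \eta-Mp=\bar\Sigma^{-1}(\bar\Sigma-\Sigma)\xi .
\]
These give the other three, since $\frac M2I\preceq V\preceq MI$ and $\|\bar\Sigma-\Sigma\|\lesssim1-\mu$.

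2. Assume $\xi\ne0$. Fix all coordinates of $\phi$ except one at which $|\xi_k|$ is largest. The $P$ resulting values of $\ip\phi\xi$ are spaced $\|\xi\|_\infty/P$ apart. So at most a fraction $1/P+\mu/4\le3\mu/4$ of $\Phi$ has $|\ip\phi\xi|\le\mu\|\xi\|_\infty/8$, and at least $\mu W/4$ indices in $R$ exceed this bound. Hence $\tau\gtrsim\mu\|\xi\|$ and $\ip p\xi=\xi^T\Sigma\xi\gtrsim\mu^3\|\xi\|^2$. The last claim follows from $\|\eta\|\le\|\xi\|+M\|p\|$.

3. By part 2, $\|\eta\|\lesssim M\|p\|$. Now use $\ip p\eta\ge\frac M2\|p\|^2$.

4. Let $Y=V^{1/2}\Sigma V^{1/2}$. Then $p=K\eta$ with $K=V^{-1/2}Y(I+Y)^{-1}V^{-1/2}$. This gives
\[
\frac{\Sigma}{1+\|Y\|}\preceq K\preceq\Sigma,\qquad K\preceq V^{-1}.
\]
Since $\Phi\subset[1,2]^F$, we have $\Sigma_{kk}\ge\mu$ and $\|\Sigma\|\le4F\mu$. Therefore $\|K\|\lesssim\min\{\mu,1/M\}\lesssim K_{kk}$.
\end{proof}

\end{document}
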